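# One Bit per Agent: The Capacity of Concave Value Function Factorization in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave mixing networks were proposed to escape the limited expressiveness of monotonic value factorization. We determine how much they gain: one bit per agent. For arbitrary scalar utilities and any product policy, each of the $n$ agents can threshold its own utility so that, given these bits, every concave mixer is approximated by interactions among $O(n^{2/3})$ agents. If every action has probability at least $p$, order $O(\sqrt{n/p})$ suffices. Both orders are optimal, and every function of the bits is representable. This gives the leading exponent of the metric entropy of concave factorization. It also yields a three-action game on which no concave factorization is asymptotically better than a constant. Finally, convex sets under an arbitrary unknown product distribution on $\mathbb R^n$ are agnostically learnable, at fixed accuracy, from $2^{n+o(n)}$ samples. The previous bound was $2^{O(n\log n)}$, and $\Omega(2^n)$ samples are necessary.

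## 1 Introduction

A team of $n$ agents with $m$ actions each has $m^n$ joint actions. Value factorization in multi-agent reinforcement learning (MARL) handles this growth by writing the joint value as a mixing function of $n$ scalar utilities. VDN (Sunehag et al. 2018) and QMIX (Rashid et al. 2018) use monotonic mixers. These guarantee the Individual-Global-Max (IGM) property but miss many coordination problems. ConcaveQ (Li et al. 2024) uses a concave mixer instead, and its authors observe that some concave function always has the correct maximizer. This leaves the size of the gain open, because at a fixed state a monotonic factorization can also place its maximum anywhere. Which payoffs, and which rankings of joint actions, does concavity make available?

We show that **concavity provides one unrestricted bit per agent**. Each agent splits its actions into two groups at a utility threshold. The mixer may depend arbitrarily on which groups are chosen. Its dependence on the choices within the groups has low interaction order. For uniform exploration over a fixed action set, that order is $\sqrt n$, as it is for monotonic mixers. The width and depth of the network are irrelevant.

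The main difficulty is that utilities are learned. Their spacing can be arbitrarily uneven and can differ between agents, so we cannot assume symmetry, moment bounds or a lattice structure. Our proof combines two random walks. The first makes small utility changes in random order. Where this walk gives no control, it forces separating hyperplanes to have a common orientation. The second walk exploits that orientation by making large changes in decreasing order of size.

The resulting structure theorem determines the capacity of concave factorization to leading order in the exponent. It also gives a learning method whose sample complexity has the optimal leading exponent.

## 2 Background

**Value Decomposition.** Fix a state and the agents' histories. Agent $i$ chooses $u_i$ from a set $A$ of size $m$ and has a utility $Q_i:A\to\mathbb R$. A concave factorization is
$$Q_{tot}(\mathbf u)=f(Q_1(u_1),\dots,Q_n(u_n)),\qquad f\text{ concave}.$$
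Actions are drawn from a product policy $\pi=\prod_i\pi_i$, as under decentralized exploration. Distances are taken in $L^2(\pi)$.

**Concave Scores.** A function $F:\mathbb R^n\to[0,1]$ is *quasi-concave* if every set $\{F\ge\theta\}$ is convex. All such functions are assumed Borel. We call $Q(\mathbf u)=F(Q_1(u_1),\dots,Q_n(u_n))$ a *concave score*. This includes $\varphi(Q_{tot})$ for every nondecreasing $\varphi:\mathbb R\to[0,1]$. Examples are the clipped value, the percentile rank of a joint action, and the indicator of the greedy actions. The mixer $f$ need not be bounded or Lipschitz.

**Interaction Order.** A *bit map* $\beta$ consists of functions $\beta_i:A\to\{0,1\}$. Let $V_d(\beta)$ be the space of functions
$$\sum_{S\subseteq[n],\ |S|\le d}g_S\big(\beta_1(u_1),\dots,\beta_n(u_n);\,\mathbf u_S\big).$$
Each term sees all the bits, but the actions of at most $d$ agents. We use the same notation for real coordinates, with square-integrable $g_S$.

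## 3 Related Work

**Value Factorization Approaches.** Mahajan et al. (2019) and Rashid et al. (2020) analyze failures of monotonic mixing. QTRAN (Son et al. 2019) and QPLEX (Wang et al. 2021) enlarge the representable class using networks that take the joint action as input. Hu et al. (2026) study the learning dynamics of unconstrained mixers. These works do not determine the capacity of concave mixing.

**Convex Sets in Product Spaces.** Monotone Boolean functions are approximated at order $O(\sqrt n)$ (Bshouty and Tamon 1996). The same holds for convex sets in Gaussian space (Ball 1993; Klivans, O'Donnell, and Servedio 2008). The closest work is by Black, Blais, and Harms (2024), who obtain order $\tilde O(n^{3/4})$ on the uniform grid $\{-1,0,1\}^n$. They count boundary crossings of a symmetric outward random walk using fluctuation theory, and our first walk follows that idea. With uneven spacing, no sublinear order is possible without conditioning on bits. For arbitrary finite or continuous product distributions, Harms and Yoshida (2022) learn convex sets with complexity $O(\varepsilon^{-2}(6n/\varepsilon)^n)$ and note the lower bound $\Omega(2^n)$.

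**Techniques.** We use the recurrence argument of Kac (1947) and the cyclic-shift argument of Spitzer (1956). Our potential is inspired by the convex distance of Talagrand (1995), and our lower bound uses the random monotone formulas of Talagrand (1996). The passage from noise stability to low order follows Klivans, O'Donnell, and Servedio (2004) and Blais, O'Donnell, and Wimmer (2010).

We know of no earlier result that isolates one bit per coordinate as the only obstruction to low-order approximation of convex sets.

## 4 Characterizing the Capacity of Concave Factorization

For $\varepsilon\in(0,1)$, write $C_\varepsilon$ for a quantity of the form $\exp(C/\varepsilon^2)$, where $C$ is an absolute constant. Complete proofs of the theorems are in the Appendix.

**Theorem 1.** *For any product policy and any utilities there are thresholds $t_i$, each determined by $(Q_i,\pi_i,n)$, with the following property. For $\beta_i=\mathbf 1[Q_i>t_i]$, every concave score $Q$ with these utilities satisfies*
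$$\operatorname{dist}(Q,V_d(\beta))^2\le\varepsilon,\qquad d=C_\varepsilon n^{2/3}.$$
*If $\pi_i(a)\ge p$ for all $i$ and $a$, the conclusion also holds with $t_i=\frac12(\min Q_i+\max Q_i)$ and $d=C_\varepsilon\sqrt{n/p}$.*

The bits are computed locally. They do not depend on the mixer, even when a hypernetwork generates it from the global state.

**Proof Sketch.** We show that resampling a few actions while keeping their bits rarely changes membership in a convex set $K$.

***Step 1: Reduce to three utilities.*** Two values below the midpoint are closer to each other than either is to the top value. Conditioning and rescaling reduce the problem to values $-1,0,R_i$ with $R_i\ge1$, and to noise that exchanges $-1$ and $0$.

***Step 2: Lower coordinates in random order.*** A nearly stationary walk cannot have many long excursions outside $K$. Hence, if exits are frequent, separating functionals at most exit points are positive on most random sets of zero coordinates, at a suitable sampling rate.

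***Step 3: Raise coordinates in sorted order.*** Move coordinates from $0$ to $R_i$ in decreasing order of $R_i$. Summation by parts turns this positivity into growth of a distance from $K$. The distance can grow only by a bounded amount while the walk stays near $K$, so these exit points are rare.

The dependence on the bits is unrestricted.

**Proposition 1.** *For every bit map $\beta$ and every $g:\{0,1\}^n\to[0,1]$, the function $g(\beta(\mathbf u))$ has an exact concave factorization.*

*Proof.* Take $Q_i=\beta_i$ and
$$f(x)=1-\sum_{z\in\{0,1\}^n}(1-g(z))\operatorname{ReLU}\Big(1-\sum_i\big[z_i(1-x_i)+(1-z_i)x_i\big]\Big).$$
This function is concave. At a binary $x$, only the term $z=x$ contributes. ∎

In particular, every two-action game has a concave factorization, including games with suboptimal coordinatewise maxima. Concavity alone therefore does not make iterative action selection globally optimal.

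The orders in Theorem 1 cannot be reduced, even if the bits are chosen after seeing the mixer.

**Theorem 2.** *There is an absolute $c>0$ such that the following holds for all large $n$ and $n^{-1/3}\le p\le1/3$. Give each agent three actions with probabilities $\frac{1-p}2,\frac{1-p}2,p$. Then some concave score $Q$ satisfies $\operatorname{dist}(Q,V_d(\beta))^2\ge c$ for every bit map $\beta$ and every $d\le c\sqrt{n/p}$.*

Taking $p=n^{-1/3}$ shows that the exponent $2/3$ is optimal.

**Proof Sketch.** We combine two parities in one convex set. The first counts the agents taking the rare action. The second involves the common actions of about $\sqrt{n/p}$ agents. One bit per agent cannot account for both.

We now let the utilities vary as well. Let $N_\varepsilon(\pi)$ be the least number of functions needed to approximate every concave score with mean squared error at most $\varepsilon$. With $h$ the binary entropy in bits, put
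$$H(\pi)=\sum_{i=1}^n\max_{B\subseteq A}h(\pi_i(B))\le n.$$
This is the largest entropy that one bit per agent can have.

**Theorem 3.** *For fixed $\varepsilon\le1/16$ and every product policy,*
$$H(\pi)-O(\sqrt n)\le\log_2\log_2N_\varepsilon(\pi)\le H(\pi)+O_\varepsilon\big(n^{2/3}\log(2nm)\big).$$
*If all action probabilities are at least $p$, then $n^{2/3}$ may be replaced by $\sqrt{n/p}$.*

**Proof Sketch.** For the upper bound, restrict Theorem 1 to typical bit patterns and count dimensions. For the lower bound, apply Proposition 1 to a random function.

For uniform exploration with fixed $m\ge2$, the comparison is as follows.

| Mixer | $\log_2\log_2$ of the covering number |
|---|---|
| Monotonic | $\tilde O(\sqrt n)$ |
| Concave | $n\,h(\lfloor m/2\rfloor/m)\pm\tilde O(\sqrt n)$ |
| Unrestricted | $n\log_2m\pm O(1)$ |

The concave rate is about $0.918$ per agent for three actions, and exactly $1$ for every even $m$.

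## 5 Method

Theorem 1 suggests learning the mixer by linear regression. Let $X\in\mathbb R^n$ be the utility vector and $Y\in[0,1]$ a target. The coordinates of $X$ are independent, with arbitrary unknown laws. Nothing is assumed about $Y$ given $X$.

### Feature Design

Set $p=n^{-1/3}/4$ and draw $\operatorname{poly}(n/\varepsilon)$ pilot samples. Let $t_i$ be the midpoint of the lower and upper empirical $2p$-quantiles of $X_i$. Cut the $i$th axis at $t_i$ and at the pilot values. The resulting singletons and open intervals are its *cells*. This gridding follows Harms and Yoshida (2022).

Let $W$ be spanned by the functions of all bits $\mathbf 1[X_i>t_i]$ and the cells of at most $d=O_\varepsilon(n^{2/3})$ coordinates.

### Training

On fresh samples, minimize the empirical absolute loss over $W$, as in Kalai et al. (2008). This is a linear program. Clip the minimizer to $[0,1]$ to obtain $\hat g$.

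**Theorem 4.** *With $2^{n+O_\varepsilon(n^{2/3}\log 2n)}$ samples, this method returns, with probability at least $2/3$, a predictor satisfying*
$$\mathbb E|\hat g(X)-Y|\le\inf_{F\text{ quasi-concave}}\mathbb E|F(X)-Y|+\varepsilon.$$

For binary labels, predicting $1$ with probability $\hat g(X)$ agnostically learns convex sets. The leading exponent is optimal, because every subset of $\{0,1\}^n$ is cut out by a convex set.

## 6 Results on Explicit Games

### Modular Coordination

Let $A=\{0,1,2\}$ with the uniform policy, and let $Q_{jt}(\mathbf u)=\mathbf 1[\sum_i u_i\equiv0\pmod 3]$.

**Corollary 1.** *Uniformly over all utilities and concave scores $Q$,*
$$|\operatorname{Cov}(Q,Q_{jt})|=O\big((\log n)^{-1/4}\big).$$
*Consequently, every concave factorization has mean squared error at least $2/9-o(1)$. The constant $1/3$ has error $2/9$.*

The analogous game modulo $2$ is represented exactly, by Proposition 1.

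### Ablation of the Hypotheses

Every function $g$ on a finite subset $\Sigma$ of a sphere centered at the origin has a concave extension. For large $L$, one is
$$x\mapsto\min_{y\in\Sigma}\{g(y)+L\langle y,y-x\rangle\}.$$

Scalar utilities are therefore essential. With utilities in $\mathbb R^2$, each agent can place its actions on a circle, and every game becomes representable. Independence is also essential. With utilities $-1,0,1$, a correlated policy can be uniform on $\Omega(3^n/\sqrt n)$ points of one sphere, where every payoff can be fitted.

## 7 Conclusions

Concave mixing can represent an arbitrary function of one bit per agent. Given those bits, it is approximated at an interaction order that we determined up to constants at fixed accuracy. The results concern representation at a fixed state in large teams, and do not address training dynamics. The factor $\exp(O(\varepsilon^{-2}))$ is too large to give numerical guarantees at benchmark sizes. Whether it can be made polynomial remains open.

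## References

Anthony, M.; and Bartlett, P. 1999. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.

Ball, K. 1993. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10.

Black, H.; Blais, E.; and Harms, N. 2024. Testing and learning convex sets in the ternary hypercube. *ITCS.* arXiv:2305.03194.

Blais, E.; O'Donnell, R.; and Wimmer, K. 2010. Polynomial regression under arbitrary product distributions. *Machine Learning* 80.

Bshouty, N.; and Tamon, C. 1996. On the Fourier spectrum of monotone functions. *J. ACM* 43.

Harms, N.; and Yoshida, Y. 2022. Downsampling for testing and learning in product distributions. *ICALP.* arXiv:2007.07449.

Hu, T.; Cui, Y.; Tang, R.; Luo, B.; and Li, K. 2026. Beyond monotonicity: Revisiting factorization principles in multi-agent Q-learning. *AAAI.* arXiv:2511.09792.

Kac, M. 1947. On the notion of recurrence in discrete stochastic processes. *Bull. AMS* 53.

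Kalai, A.; Klivans, A.; Mansour, Y.; and Servedio, R. 2008. Agnostically learning halfspaces. *SIAM J. Comput.* 37.

Klivans, A.; O'Donnell, R.; and Servedio, R. 2004. Learning intersections and thresholds of halfspaces. *JCSS* 68.

Klivans, A.; O'Donnell, R.; and Servedio, R. 2008. Learning geometric concepts via Gaussian surface area. *FOCS.*

Li, H.; Zhou, H.; Zou, Y.; Yu, D.; and Lan, T. 2024. ConcaveQ: Non-monotonic value function factorization via concave representations in deep multi-agent reinforcement learning. *AAAI.* arXiv:2312.15555.

Mahajan, A.; et al. 2019. MAVEN: Multi-agent variational exploration. *NeurIPS.*

O'Donnell, R. 2014. *Analysis of Boolean Functions.* Cambridge University Press.

Rashid, T.; et al. 2018. QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning. *ICML.*

Rashid, T.; et al. 2020. Weighted QMIX: Expanding monotonic value function factorisation for deep multi-agent reinforcement learning. *NeurIPS.*

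Son, K.; et al. 2019. QTRAN: Learning to factorize with transformation for cooperative multi-agent reinforcement learning. *ICML.*

Spitzer, F. 1956. A combinatorial lemma and its application to probability theory. *Trans. AMS* 82.

Sunehag, P.; et al. 2018. Value-decomposition networks for cooperative multi-agent learning based on team reward. *AAMAS.*

Talagrand, M. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.

Talagrand, M. 1996. How much are increasing sets positively correlated? *Combinatorica* 16.

Wang, J.; et al. 2021. QPLEX: Duplex dueling multi-agent Q-learning. *ICLR.*

# Appendix

## Organization of the Appendix

Section A.1 proves the central estimate for three utilities. Section A.2 deduces Theorem 1. Section A.3 proves Theorem 2 and Corollary 1. Section A.4 proves Theorems 3 and 4.

## A.1 The Three-Point Estimate

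**Lemma 1.** *Let $R_1,\dots,R_n\ge1$, $0<\kappa\le1/2$ and $s=(1-\kappa)/2$. Let $\mu$ be the product law on $\Gamma=\prod_i\{-1,0,R_i\}$ with weights $s,s,\kappa$. Draw $X\sim\mu$. Obtain $Y$ by exchanging $-1$ and $0$ with probability $\delta$, independently in each coordinate. If $\ell\ge2$ is an integer and $\delta\sqrt{n/\kappa}\le\ell^{-4}$, then every convex $K$ satisfies*
$$\Pr[\mathbf 1_K(X)\ne\mathbf 1_K(Y)]\le C/\sqrt{\log\ell},$$
*where $C$ is absolute.*

*Proof.* We may assume that $\ell$ is large, $\delta>0$, $K$ meets $\Gamma$, and $R_1\ge\dots\ge R_n$. Write $Z(x)=\{i:x_i=0\}$ and $w(T)=\sum_{i\in T}w_i$. A *$\rho$-random subset* contains each element independently with probability $\rho$. Set
$$c_0=1-e^{-1/1400},\qquad r=\lceil\sqrt{\log\ell}\rceil,\qquad\eta=c_0/(8r).$$
By Pinsker's inequality, two product laws whose factors have $\chi^2$-divergence at most $2\xi^2$ are within total variation $\xi\sqrt n$.

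***Step 1: The lowering walk.*** Define a process $(X^j)_{j\in\mathbb Z}$ with independent coordinates. With probability $\kappa$, coordinate $i$ equals $R_i$ at all times. Otherwise draw $U_i$ uniformly from $[-1,1]$, and set $X_i^j=0$ if $U_i>j\delta$ and $X_i^j=-1$ if not.

The pair $(X^{-1},X^0)$ has the law of both $(X\vee Y,X)$ and $(X\vee Y,Y)$, where $\vee$ is the coordinatewise maximum. The laws of $X^{-1}$ and $X^0$ are within total variation $\delta\sqrt n\le\ell^{-4}$. For the exit event $\mathcal E=\{X^{-1}\in K,\ X^0\notin K\}$, it follows that
$$\Pr[\mathbf 1_K(X)\ne\mathbf 1_K(Y)]\le4\Pr(\mathcal E)+2\ell^{-4}.\tag{1}$$

Let $q_k(x)=\Pr[X^1,\dots,X^k\notin K\mid X^0=x]$. Given $X^0$, the past and future depend on disjoint sets of the $U_i$ and are independent. Hence
$$\mathbb E[\mathbf 1_{\mathcal E}\,q_k(X^0)]=\Pr[X^{-1}\in K;\ X^0,\dots,X^k\notin K].$$

For $k\le\ell^2$, compare the time windows $[-1,k]$ and $[-k-1,0]$. In one coordinate, the two path laws differ only on the constant paths $0$ and $-1$. Each of these has mass at least $s/2$, and its mass changes by $sk\delta$. The windows are therefore within total variation $k\delta\sqrt n$. The shifted events $\{X^{-k-1}\in K;\ X^{-k},\dots,X^0\notin K\}$ are disjoint, so
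$$\sum_{k=1}^{\ell^2}\mathbb E[\mathbf 1_{\mathcal E}\,q_k(X^0)]\le1+\ell^4\delta\sqrt n\le2.\tag{2}$$
Since $\sum_{k=\ell}^{\ell^2}1/k\ge\log\ell$, we can fix $k\in[\ell,\ell^2]$ such that
$$\mathbb E[\mathbf 1_{\mathcal E}\,kq_k(X^0)]\le2/\log\ell.\tag{3}$$
Put $\rho=k\delta\le\ell^{-2}$.

***Step 2: A distance from $K$.*** For $w\in\mathbb R^n$, let $\bar w_i$ be $w_i$ clipped to $[-1,1]$. Call $w$ *admissible at $x\in\Gamma$* if
$$\rho\sum_{i\in Z(x)}\bar w_i^2\le\frac1{100},\qquad\rho\sum_{i\in Z(x)}\bar w_i\le\frac12.\tag{4}$$
Define
$$M(w,x)=\min_{y\in K\cap\Gamma}w\cdot(x-y),\qquad\phi(x)=\sup_{w\text{ admissible at }x}M(w,x)\in[0,\infty].$$
If $x\notin K$, some $w$ strictly separates $x$ from the polytope $\operatorname{conv}(K\cap\Gamma)$. Small positive multiples of $w$ are admissible, so $\phi(x)>0$.

Suppose that $\phi(x)>1$, and take an admissible $w$ with $M(w,x)>1$. Given $X^0=x$ and $1\le j\le k$, we have $X^j=x-\mathbf 1_T$ for a $j\delta$-random subset $T$ of $Z(x)$. The event $X^j\in K$ requires $w(T)>1$.

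By (4), $T$ contains an index with $|w_i|>1$ with probability at most $j/(100k)$. Also, $\bar w(T)$ has mean at most $1/2$ and variance at most $j/(100k)$. Chebyshev's inequality gives $\Pr[X^j\in K\mid X^0=x]\le j/(20k)$. By a union bound, $q_j(x)\ge1/2$ for all $j\le\sqrt\ell$. Thus (2) gives $\Pr[\mathcal E,\ \phi(X^0)>1]\le4/\lfloor\sqrt\ell\rfloor$.

Combining this with (3) and Markov's inequality,
$$\Pr(\mathcal E)\le\frac4{\lfloor\sqrt\ell\rfloor}+\frac2{\eta\log\ell}+\mu(G),\tag{5}$$
where
$$G=\{x\in\Gamma\setminus K:\ \phi(x)\le1,\ kq_k(x)\le\eta\}.$$

***Step 3: Positive drift at points of $G$.*** Fix $x\in G$. Choose an admissible $w$ with
$$M(w,x)>\max\{0,\ \phi(x)-1/n\}.$$
The set of $a\ge1$ for which $aw$ is admissible is closed. It is bounded because $\phi(x)\le1$. Replace $w$ by the largest such multiple, so that one inequality in (4) is an equality. Fix this choice $w=w(x)$, and put $v_i=\min(w_i,1)$. Let $T$ be a $\rho$-random subset of $Z(x)$.

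Given $X^0=x$, the increments $w\cdot(X^{j-1}-X^j)$ for $1\le j\le k$ are exchangeable, and their sum has the law of $w(T)$. If the sum is nonpositive, the cyclic shift starting just after a maximal partial sum has all its partial sums nonpositive. If the unshifted partial sums are all nonpositive, then $X^1,\dots,X^k\notin K$, because $M(w,x)>0$. A union bound over the $k$ shifts gives
$$\Pr[w(T)\le0]\le kq_k(x)\le\eta.$$

Let $I=\{i\in Z(x):w_i>1\}$. The event $T\cap I=\emptyset$ has probability at least $0.99$ and is independent of $T\setminus I$. Since $v(T)\ge w(T\setminus I)$, we obtain
$$\Pr[v(T)\le0]\le\Pr[w(T\setminus I)\le0]\le2\eta.\tag{6}$$

We also claim that
$$\mathbb E\min(|v(T)|,2)\ge c_0.\tag{7}$$

If the second inequality in (4) is tight, then $\bar w(T)$ has mean $1/2$ and variance at most $1/100$. Hence $v(T)=\bar w(T)\ge1/4$ with probability at least $0.83$, which proves (7).

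If the first is tight, use $\int_0^1(1-\cos\theta a)\,d\theta\ge\min(a^2,1)/7$ and $\min(v_i^2,1)=\bar w_i^2$. These give a $\theta\in[0,1]$ with $\rho\sum_{i\in Z(x)}(1-\cos\theta v_i)\ge1/700$. Therefore
$$\big|\mathbb Ee^{\mathrm i\theta v(T)}\big|^2=\prod_{i\in Z(x)}\big(1-2\rho(1-\rho)(1-\cos\theta v_i)\big)\le e^{-1/700}.$$
Now (7) follows from $|e^{\mathrm i\theta a}-1|\le\min(|a|,2)$.

Let $S$ be an $r\rho$-random subset of $[n]$. Colour $S\cap Z(x)$ uniformly at random with $r$ colours. Each colour class $T_j$ has the law of $T$. By (6), all $v(T_j)$ are positive except with probability $2r\eta$. When they are, $v(S\cap Z(x))\ge\sum_j\min(|v(T_j)|,2)$. So (7) gives
$$\mathbb E\big[v(S\cap Z(x))^+\big]\ge r(c_0-4r\eta)=c_0r/2.\tag{8}$$

***Step 4: The raising walk.*** For $x\in G$, with its vector $v$, define
$$D_t=v\big(S\cap Z(x)\cap[1,t]\big),\qquad\Delta_t(x,S)=\Big(\min_{t<j\le n}(D_j-D_t)\Big)^+,$$
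the latter for $0\le t<n$. Then $0\le\Delta_t\le1$, and $\Delta_t$ depends on $S$ only through $S\cap(t,n]$. If $m_t=\min_{t\le j\le n}D_j$, then $\Delta_t=m_{t+1}-m_t$. Thus $\sum_t\Delta_t=D_n-m_0\ge D_n^+$, and (8) gives
$$\sum_{t<n}\mathbb E\Delta_t(x,S)\ge c_0r/2\qquad(x\in G).\tag{9}$$

Draw $W^0\sim\mu$ independently of $S$. Obtain $W^t$ by raising every zero coordinate $i\in S\cap[1,t]$ to $R_i$. Call a time $t<n$ *active* if $W^t\in G$ and $\Delta_t(W^t,S)>0$.

Let $t$ be active, and write $x=W^t$, $w=w(x)$ and $\Delta=\Delta_t(x,S)$. For $t'>t$, the coordinates raised between these times form the set $B=S\cap Z(x)\cap(t,t']$. Since $\bar w(B)\ge v(B)\ge\Delta>0$, removing $B$ from $Z(x)$ preserves both inequalities in (4). So $w$ is admissible at $W^{t'}$. Summation by parts and the ordering of the $R_i$ give
$$\sum_{i\in B}R_iw_i\ge\sum_{i\in B}R_iv_i=\sum_{j=t+1}^{t'-1}(R_j-R_{j+1})(D_j-D_t)+R_{t'}(D_{t'}-D_t)\ge R_{t+1}\Delta\ge\Delta.$$
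The left side equals $M(w,W^{t'})-M(w,x)$. Consequently,
$$\phi(W^{t'})\ge\phi(W^t)+\Delta-1/n.$$

Apply this to consecutive active times. There are at most $n$ of them, $\phi\in(0,1]$ at each, and the last $\Delta$ is at most $1$. Hence the sum of $\Delta_t(W^t,S)$ over active times is at most $3$. Let $\mu_t$ be the law of $W^t$. Since $W^t$ is independent of $S\cap(t,n]$, taking expectations gives
$$\sum_{t<n}\sum_{x\in G}\mu_t(x)\,\mathbb E\Delta_t(x,S)\le3.\tag{10}$$

Under $\mu$, the ratio $\mu_t(x)/\mu(x)$ is a product of $t$ independent factors of mean one. Each has variance $(sr\rho)^2(1/s+1/\kappa)\le(r\rho)^2/\kappa$. Since $n(r\rho)^2/\kappa\le r^2\ell^{-4}\le1$, this martingale has final variance at most $2r^2\ell^{-4}$. By Doob's maximal inequality, $\min_t\mu_t(x)\ge\mu(x)/2$ outside a set of measure $8r^2\ell^{-4}$. Now (9) and (10) yield
$$\mu(G)\le\frac{12}{c_0r}+\frac{8r^2}{\ell^4}.$$
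Substituting into (5) and then (1) proves the lemma. ∎

## A.2 Proof of Theorem 1

**Lemma 2.** *Let $X_1,\dots,X_n$ be independent real random variables, and let $p>0$. Suppose that $t_i^-\le t_i^+$ satisfy $\Pr[X_i\le t_i^-]\ge p$ and $\Pr[X_i\ge t_i^+]\ge p$. Put*
$$t_i=\frac{t_i^-+t_i^+}2,\qquad\beta_i=\mathbf 1[X_i>t_i],\qquad\lambda=\sum_i\Pr\big[X_i\notin[t_i^-,t_i^+]\big].$$
*Then every quasi-concave $F:\mathbb R^n\to[0,1]$ satisfies $\operatorname{dist}(F,V_d(\beta))^2\le\varepsilon$ for $d=C_\varepsilon(\sqrt{n/p}+\lambda)$.*

*Proof.* For an integer $\ell\ge2$, set $d=\ell^4(\sqrt{2n/p}+\lambda)$ and $\delta=1/d$. Let $X'$ be a conditionally independent copy of $X$ given the bits. Obtain $Y$ by replacing each $X_i$ with $X_i'$ independently with probability $\delta$. Fix a Borel convex set $K$.

***Step 1: Separate the two sides.*** Let $I_i^0=[t_i^-,t_i]$ and $I_i^1=(t_i,t_i^+]$. For $e\in\{0,1\}$, let $P_e$ be the kernel that makes a replacement only when both $X_i$ and $X_i'$ lie in $I_i^e$. Each $P_e$ preserves the law of $X$. Their composition makes exactly the replacements with both values in $[t_i^-,t_i^+]$. Its output can therefore be coupled to equal $Y$ except with probability $2\delta\lambda\le2\ell^{-4}$.

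***Step 2: Reduce $P_0$ to Lemma 1.*** Fix a coordinate, with law $\mu_i$, and put $\alpha=\Pr[X_i,X_i'\in I_i^0]$. If $\alpha=0$ or $t_i^-=t_i^+$, the coordinate never moves, and we condition on its value.

Otherwise let $\nu$ and $\tau$ be $\mu_i$ conditioned on $I_i^0$ and on $[t_i^+,\infty)$, respectively. Under $P_0$, the current value and the proposed value have joint law
$$\alpha\,\nu\otimes\nu+\operatorname{diag}(\mu_i-\alpha\nu),$$
where $\operatorname{diag}$ places a measure on the diagonal. The proposal is accepted with probability $\delta$.

The two conditioning intervals are disjoint, so $\mu_i-\alpha\nu-\alpha p\tau$ is a nonnegative measure. Put $\kappa=p/(1+p)$ and $s=(1-\kappa)/2$. We can generate the pair as follows.

- With probability $\alpha(1+p)$, draw two independent values from $\nu$ and sort them as $a\le b$. Draw $c\sim\tau$. Output $(a,b)$, $(b,a)$ or $(c,c)$ with probabilities $s,s,\kappa$.
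- Otherwise output $(z,z)$, where $z$ is drawn from the normalized remaining measure.

In every coordinate, condition on the branch and on $a,b,c$ or $z$. If $a=b$, condition also on the output. Each coordinate that remains random satisfies
$$c-b\ge t_i^+-t_i=t_i-t_i^-\ge b-a>0.$$
The map $x\mapsto(x-b)/(b-a)$ sends its three values to $-1,0,R_i$ with $R_i\ge1$. Sections and affine images of $K$ are convex. Since $p/2\le\kappa\le1/2$, Lemma 1 applies to the at most $n$ remaining coordinates.

Reflection gives the same bound for $P_1$. Altogether,
$$\Pr[\mathbf 1_K(X)\ne\mathbf 1_K(Y)]\le2C/\sqrt{\log\ell}+2\ell^{-4}\le\varepsilon$$
for a suitable $\ell=\exp(O(\varepsilon^{-2}))$.

***Step 3: Truncate.*** Integrating over $K=\{F\ge\theta\}$ for $0<\theta\le1$ gives
$$\mathbb E(F(X)-F(Y))^2\le\mathbb E|F(X)-F(Y)|\le\varepsilon.$$
Given the bits, $X$ still has a product law. Let $F=\sum_SF_S$ be the orthogonal Efron–Stein decomposition under that law, where $F_S$ depends only on $X_S$. Resampling at rate $\delta$ multiplies $F_S$ by $(1-\delta)^{|S|}$ (O'Donnell 2014, Chapter 8). Hence
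$$\mathbb E\big[(F(X)-F(Y))^2\mid\beta\big]=2\sum_S\big(1-(1-\delta)^{|S|}\big)\mathbb E[F_S^2\mid\beta]\ge\sum_{|S|>d}\mathbb E[F_S^2\mid\beta].$$
Averaging over the bits shows that $\sum_{|S|\le d}F_S\in V_d(\beta)$ has squared error at most $\varepsilon$. ∎

**Proof of Theorem 1.** Apply Lemma 2 to $X_i=Q_i(u_i)$. For the first assertion, take $p=n^{-1/3}/2$ and the lower and upper $p$-quantiles
$$t_i^-=\inf\{t:\Pr[X_i\le t]\ge p\},\qquad t_i^+=\sup\{t:\Pr[X_i\ge t]\ge p\}.$$
These satisfy the hypotheses with $\lambda\le2pn=n^{2/3}$, and $\sqrt{n/p}=\sqrt2\,n^{2/3}$. For the second assertion, take $t_i^-=\min Q_i$ and $t_i^+=\max Q_i$, so that $\lambda=0$. ∎

## A.3 Proof of Theorem 2 and Corollary 1

**Lemma 3.** *Let $\chi=\prod_i\chi_i(u_i)$ with complex factors of modulus one. Put $\sigma_i=\mathbb E\operatorname{Var}(\chi_i\mid\beta_i)$ and $\sigma=\sum_i\sigma_i$. If $d\le\sigma/2$ and $|Q|\le1$, then*
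$$|\mathbb E[Q\chi]|\le\operatorname{dist}(Q,V_d(\beta))+e^{-\sigma/16}.$$

*Proof.* Write $\chi_i=\mathbb E[\chi_i\mid\beta_i]+\chi_i^\perp$ and expand the product. The terms are orthogonal. The term using $\chi_i^\perp$ exactly for $i\in S$ has squared norm $\prod_{i\in S}\sigma_i\prod_{i\notin S}(1-\sigma_i)$, and is orthogonal to $V_d(\beta)$ if $|S|>d$. By Chernoff's bound, the terms with $|S|\le d$ have total squared norm at most $e^{-\sigma/8}$. Split $Q$ into its projection onto $V_d(\beta)$ and the remainder, and apply Cauchy–Schwarz to each. ∎

**Proof of Theorem 2.** Give the three actions utilities $-1,0,n$, the last having probability $p$. Identify joint actions with utility vectors $x$. Put $J=J(x)=\{i:x_i=n\}$ and $D=\sqrt{n/p}$. For a down-closed family $\mathcal D$ of subsets of $[n]$ and $J\in\mathcal D$, let $\partial J=\{i:J\cup\{i\}\notin\mathcal D\}$.

***Step 1: Choose $\mathcal D$.*** We find $\mathcal D$ and an absolute $\gamma\in(0,1)$ such that
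$$\Pr\big[J\in\mathcal D,\ |J|\text{ even},\ |\partial J|\ge\gamma D\big]\ge\gamma.\tag{11}$$
Let $a=\lceil\sqrt{np}\rceil$. Draw $N=\lceil p^{-a}\rceil$ independent lists, each of $a$ independent uniform agents. Let $\mathcal D$ consist of the sets that contain no complete list.

Fix $J$ with $\big||J|-np\big|\le3\sqrt{np}$, and put $\theta=|J|/n$. For large $n$ we have $\theta\le1/2$ and $N\theta^a=\Theta(1)$. So $J\in\mathcal D$ with probability $(1-\theta^a)^N=\Omega(1)$.

Conditionally on this event, the lists are independent. Each has exactly one entry outside $J$ with probability at least $a\theta^{a-1}(1-\theta)$. That entry is uniform outside $J$ and belongs to $\partial J$. The number of such lists is binomial with mean $\Omega(a/p)=\Omega(D)$. Since $D\to\infty$ and $D=o(n)$, they supply $\Omega(D)$ distinct entries with probability $1-o(1)$.

Finally, the random size $|J|$ is even and in the stated range with probability at least $1/2-1/9$. Averaging over the lists proves (11).

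For $B\subseteq[n]$, down-closedness and Cauchy–Schwarz also give
$$\mathbb E\big[\mathbf 1_{\mathcal D}(J)\,|\partial J\cap B|\big]=-\frac1p\operatorname{Cov}\big(\mathbf 1_{\mathcal D}(J),|J\cap B|\big)\le\sqrt{|B|/p}.\tag{12}$$

***Step 2: Build the convex set.*** Let
$$K=\Big\{x\in\{-1,0,n\}^n:\ J(x)\in\mathcal D,\ |J(x)|\text{ even},\ \sum_{i\in\partial J(x)}x_i\text{ even}\Big\}.$$
Suppose that a grid point $x$ is a convex combination, with positive weights, of points $y\in K$. Every such $y$ agrees with $x$ outside $Z(x)$, since $-1$ and $n$ are extreme values. Thus $J(y)\supseteq J(x)$.

If this inclusion is strict, then $\sum_{i\in Z(x)}y_i\ge n-(n-1)>0$. These sums average to zero, so some $y$ has $J(y)=J(x)$. For $i\in\partial J(x)$, down-closedness forbids $y_i=n$ for every $y$ in the combination. This forces $y_i=x_i$. Hence $x\in K$.

It follows that $Q=\mathbf 1_K$ is a concave score. It is the indicator of the greedy actions of the mixer $-\operatorname{dist}(\cdot,\operatorname{conv}K)$.

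***Step 3: Rule out every bit map.*** Let $B$ be the set of agents whose bit distinguishes $-1$ from $0$. Put $\zeta=\gamma^4/16$, and let $d\le\zeta D$.

Suppose that $|B|\le\zeta n$. By (11), (12) and Markov's inequality, with probability at least $\gamma/2$ the set $J$ lies in $\mathcal D$, has even size, and satisfies $|\partial J\setminus B|>\gamma D/2\ge d$. Condition on such a $J$ and on $x_B$. All bits are now fixed, and the free coordinates are uniform on $\{-1,0\}$. Every member of $V_d(\beta)$ becomes a polynomial of degree at most $d$, while $Q$ becomes the indicator of a parity of more than $d$ coordinates. The conditional squared error is at least $1/4$. So $\operatorname{dist}(Q,V_d(\beta))^2\ge\gamma/8$.

Suppose that $|B|>\zeta n$. Take $\chi_i=(-1)^{\mathbf 1[x_i=n]}$, so that $\chi=(-1)^{|J|}$. For $i\in B$, the value $n$ shares its bit with exactly one other value, whose probability is $s=(1-p)/2\ge p$. Thus $\sigma_i=4ps/(p+s)\ge2p$. Since $p\ge n^{-1/3}$, we get $\sigma\ge2\zeta pn\ge2\zeta D\ge2d$. By (11), $\mathbb E[Q\chi]=\mathbb EQ\ge\gamma/2$. Lemma 3 gives $\operatorname{dist}(Q,V_d(\beta))\ge\gamma/4$ for large $n$. ∎

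**Proof of Corollary 1.** Let $\chi_i=e^{2\pi\mathrm iu_i/3}$. For every bit map, $\sigma_i\ge1/2$. Apply Theorem 1 with $p=1/3$ and $\varepsilon=C'/\sqrt{\log n}$. For a large absolute $C'$ and large $n$, it gives $d\le n/4$. Lemma 3 then yields $|\mathbb E[Q\chi]|=O((\log n)^{-1/4})$. The covariance bound follows from $Q_{jt}=(1+\chi+\bar\chi)/3$.

Clipping $Q_{tot}$ to $[0,1]$ produces a concave score $Q$ and does not increase the error. Finally,
$$\mathbb E(Q-Q_{jt})^2\ge\operatorname{Var}(Q_{jt})-2\operatorname{Cov}(Q,Q_{jt})=2/9-o(1).\qquad∎$$

## A.4 Proof of Theorems 3 and 4

**Proof of Theorem 3.** For a bit map $\beta$, let $P(z)=\Pr[\beta(\mathbf u)=z]$. The variable $-\log_2P(\beta(\mathbf u))$ is a sum of $n$ independent terms, each with variance bounded by an absolute constant. Its mean is at most $H(\pi)$, with equality for an optimal bit map.

*Upper bound.* By Chebyshev's inequality, a set of at most $2^{H(\pi)+O(\sqrt{n/\varepsilon})}$ patterns carries all but $\varepsilon/8$ of the mass. Take $d$ from Theorem 1 at error $\varepsilon/8$. Let $W_\beta$ be $V_d(\beta)$ multiplied by the indicator of these patterns. Then
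$$\dim W_\beta\le L:=2^{H(\pi)+O(\sqrt{n/\varepsilon})}(nm+1)^d.$$
Every concave score is within distance $\sqrt\varepsilon/2$ of one of these at most $2^{mn}$ spaces. Its projection lies in the unit ball of that space, which has a $\sqrt\varepsilon/2$-net of size at most $(6/\sqrt\varepsilon)^L$. Hence $\log_2N_\varepsilon\le mn+L\log_2(6/\sqrt\varepsilon)$.

*Lower bound.* Take an optimal bit map. For a large absolute $C$, the patterns with $P(z)\le\theta:=2^{-H(\pi)+C\sqrt n}$ carry at least half the mass. Label these patterns with independent fair bits, and label the rest zero. Proposition 1 makes the result a concave score.

Fix an approximating function, which we may clip to $[0,1]$. Its squared error on these patterns is a sum of independent terms. The term for $z$ lies in $[0,P(z)]$ and has mean at least $P(z)/4$. The total mean is at least $1/8$, and $\sum_zP(z)^2\le\theta$ over these patterns. By Hoeffding's inequality, the error is at most $1/16$ with probability at most $e^{-1/(128\theta)}$. Therefore $N_\varepsilon\ge e^{1/(128\theta)}$. ∎

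**Proof of Theorem 4.** Put $\gamma=\varepsilon^2/(100n)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\gamma^{-2}\log 2n)$ pilot samples estimate all marginal distribution functions within $\gamma/2$, with probability at least $0.9$. Fix such a pilot sample.

Every open cell has mass at most $\gamma$. The empirical $2p$-quantiles satisfy Lemma 2 with parameter $p$ and $\lambda\le6pn$. Choose $F$ whose loss is within $\varepsilon/8$ of the infimum. Lemma 2 gives $g\in V_d(\beta)$ with $\|F-g\|_2\le\varepsilon/4$, where $d=O_\varepsilon(n^{2/3})$.

A convex set meets an axis-parallel line in an interval, so its indicator is nonconstant on at most two cells of that line. Resampling one coordinate within its cell therefore changes membership with probability at most $2\gamma$. Resample the coordinates one at a time and integrate over the level sets of $F$. Writing $\mathsf E$ for conditional expectation given all cells, we obtain $\|F-\mathsf EF\|_1\le2n\gamma$.

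The cells determine the bits and the coordinates are independent, so $g^*=\mathsf Eg$ belongs to $W$. Moreover,
$$\|F-g^*\|_1\le2n\gamma+\varepsilon/4\le\varepsilon/2,\qquad\|g^*-Y\|_2\le3,\qquad\dim W\le2^n\operatorname{poly}(n/\varepsilon)^d.$$

The clipped members of $W$ have pseudo-dimension at most $\dim W$. For a $[0,1]$-valued class of pseudo-dimension at most $L$, a sample of size $O(L\varepsilon^{-2}\log(2/\varepsilon))$ estimates all absolute losses within $\varepsilon/8$ with probability at least $0.9$ (Anthony and Bartlett 1999, Chapters 17–19). By Chebyshev's inequality, it also estimates the loss of the fixed function $g^*$ within $\varepsilon/8$ with probability at least $0.9$.

The empirical minimizer has empirical loss at most that of $g^*$, and clipping does not increase it. So, with probability at least $0.7$, the loss of $\hat g$ exceeds the infimum by at most $\varepsilon/8+\varepsilon/2+2\varepsilon/8<\varepsilon$. ∎
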